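# Instance-Adaptive Multiclass Calibration in Polynomial Time with an Asymptotically Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online calibration of forecasts over $n$ outcomes. Grid-based forecasters need about $\varepsilon^{-d}$ rounds to reach average $\ell_1$ error $\varepsilon$ in dimension $d=n-1$. Huang, Morgenstern, Roth and Zhang recently replaced $d$ by the affine dimension $s$ of the conditional means. We give a forecaster that needs only $\varepsilon^{-s/2-O(s^{0.92})}$ rounds, an asymptotically quadratic improvement. It works against adaptive adversaries and does not know $s$ or the subspace containing the means. Up to a factor depending only on $s$, its running time is a polynomial in $n$ and the horizon $T$ of universal degree. A lower bound shows that the coefficient $1/2$ cannot be improved, even with unlimited computation. Thus a polynomial-time forecaster attains the optimal cumulative error $T^{1-(2+o(1))/s}$, where $o(1)\to0$ as $s\to\infty$.

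## 1 Introduction

Suppose a forecaster must repeatedly announce a distribution over $n$ possible states, such as the diagnoses that the next patient might receive. The forecasts are calibrated if, on the rounds sharing any one forecast, the states occur with the announced frequencies. Foster and Vohra (1998) showed that a randomized forecaster can achieve this against any adversary. The standard method restricts forecasts to a grid of about $\varepsilon^{-d}$ points, where $d=n-1$, and has cumulative error of order $T^{(d+1)/(d+2)}$.

Huang et al. (2026) showed that the grid can be learned from the data. If the conditional outcome means have affine dimension $s$, their algorithm has error $\widetilde O(n^{1/(s+2)}T^{(s+1)/(s+2)})$. They proved this rate optimal for multicalibration with polylogarithmically many groups. Their lower bound uses the groups to keep every forecast near the current mean. Calibration alone imposes no such restriction, because a forecaster may cancel an old error by reusing the same forecast later. For binary outcomes, efficient forecasters now exploit this freedom optimally (Noarov, 2026). This raises the corresponding multiclass question:

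> *How much can a computationally efficient forecaster gain by repairing its own errors, and can it obtain that gain while adapting to an unknown dimension?*

We show that it can asymptotically halve the exponent of $1/\varepsilon$. Our forecaster has error
$$
\widetilde O_s\!\left(n^2\,T^{\,1-2/(s+O(s^{0.92}))}\right)
$$
with high probability and runs in polynomial time (Theorem 1). No forecaster has an exponent below $1-2/(s-2)$ (Theorem 2).

The algorithm is built from a finite game whose size does not depend on $T$. In this game, a player watches a sequence of points and selects an ellipsoid that the sequence will visit again. After that visit, the player must express targets surrounding the ellipsoid as averages of later points, choosing the weights online. Success means that errors made inside the ellipsoid can be almost cancelled afterward. We solve the game once and nest its solution, so that errors shrink geometrically with the depth.

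The rate depends on how long the sequence must be for the player to succeed. The cost of expressing a target as an online average is a convex function of the target and a submartingale in time. A single convex function is $\eta$-close to affine on each of about $\eta^{-d/2}$ regions. We show that nearly the same number suffices for an entire submartingale, even though the regions must be chosen online.

### 1.1 Related work

**Instance-adaptive calibration.** The closest work is Huang et al. (2026), whose model and dimension parameter we use. Their guarantee covers large group families and has better constants. Ours has a better exponent once $s$ exceeds a universal constant. Their lower bound, which builds on Collina et al. (2026), rules out our rate for general group families.

**Rates in fixed dimension.** Mannor and Stoltz (2010) give a grid-based multiclass forecaster. For binary outcomes, Qiao and Valiant (2021) proved a lower bound above $\sqrt T$, and Dagan et al. (2025) proved an upper bound below $T^{2/3}$. Zhang (2026) obtained such an improvement efficiently, and Noarov (2026) gave an efficient forecaster with the optimal binary exponent. These works use one-dimensional sign-preservation games. We know of no published result that reduces the leading coefficient of $d$ in the horizon $\varepsilon^{-d}$.

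**High-dimensional calibration.** Peng (2025), Fishelson et al. (2025), Fishelson and Mohri (2026), and Tang (2027) study horizons that are polynomial in the dimension and exponential in a power of $1/\varepsilon$. We study the regime where $\varepsilon\to0$ with the dimension fixed.

**Techniques.** The static approximation bound goes back to Dudley (1974), and our regions are functional versions of those of Macbeath (1952). Appendix A uses Gaussian reweighting from parallel optimization (Bubeck et al., 2019). It also uses acceleration over small balls (Carmon et al., 2020), implemented by Nemirovski's method of minimizing over planes. The prediction rule is response-based approachability (Bernstein and Shimkin, 2015), with fresh randomness on each round as in Hutter and Poland (2005). The lower bound uses randomly truncated trees, as in Peng and Rubinstein (2024).

## 2 Problem and results

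### 2.1 Online calibration

Fix $T,n\ge2$ and $\delta\in(0,1)$. On round $t$, the learner announces a distribution over the simplex $\Delta_{n-1}$ and draws a forecast $p_t$ from it. It then observes $y_t\in\Delta_{n-1}$. The adversary may use the past, the learner's state, and the announced distribution. Given this information, $y_t$ is independent of $p_t$ and has mean $\mu_t$. The calibration error is
$$
\operatorname{Cal}(T)=\sum_p\Big\|\sum_{t\le T:\,p_t=p}(y_t-p)\Big\|_1 .
$$

We count exact real arithmetic, comparisons, elementary functions and uniform draws at unit cost. A symmetric $n\times n$ eigendecomposition costs $O(n^3)$.

### 2.2 Efficient adaptation to affine dimension

**Theorem 1 (Polynomial-time upper bound).** *There are a universal constant $C$, constants $C_s$ depending only on $s$, and a forecaster with inputs $T,n,\delta$ with the following guarantee against every adaptive adversary. Let $s$ be the affine dimension of $\{\mu_1,\dots,\mu_T\}$. With probability at least $1-\delta$,*
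$$
\max_{t\le T}\operatorname{Cal}(t)\le C_s\,n^2\log^3(nT/\delta)\;T^{\,1-\frac{2}{s+C(s+1)^{0.92}}},
$$
*and the forecaster uses at most $C_s\,(nT\log(2/\delta))^C$ operations.*

**Theorem 2 (Lower bound).** *Let $5\le s\le n-1$ and $\gamma>0$. For all sufficiently large $T$, there is an oblivious adversary using only $s+1$ categorical outcomes against which every forecaster has $\mathbb E\operatorname{Cal}(T)\ge T^{1-2/(s-2)-\gamma}$.*

The two exponents differ by $O(s^{-1.08})$. We do not determine the exact exponent for any fixed $s$. The constants $C_s$ include the cost of solving a finite game by brute force and are very large.

**Remark 1 (Few groups).** For a family $\mathcal G$ of binary groups, run one copy on each of the $2^{|\mathcal G|}$ membership patterns. This gives multicalibration with the exponent of Theorem 1, up to $o(1)$, whenever $|\mathcal G|=o(\log T)$.

Below, $|\cdot|$ is the Euclidean norm and $B$ is its unit ball. The constants $C$ and $C_d$ may change between occurrences. We use the following inequality of Pinelis (1994). If a martingale $Z_t$ in a Hilbert space starts at zero and has increments of norm at most $a$, then
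$$
\Pr\Big(\max_{t\le T}|Z_t|\ge r\Big)\le2e^{-r^2/(2a^2T)}.\tag{1}
$$

## 3 The algorithm

We first assume that outcomes lie in a known polytope $Y\subseteq B\subset\mathbb R^d$ with at most $n$ vertices. Section 5 removes this assumption. Put $\kappa=d/2+C_0d^{0.92}$, where $C_0$ is a sufficiently large universal constant.

### 3.1 The repair game

Fix $\eta\in(0,1/10)$. Let $X\subset B$ be a finite $\eta$-net of $B$. Let $\mathcal A$ be a finite $\eta$-net, in operator norm, of the symmetric matrices satisfying $8\eta I\preceq A\preceq2I$.

A pair $(c,A)\in X\times\mathcal A$ *captures* $x\in X$ if $x+\eta B\subseteq c+AB$. Its *targets* are the $2d$ points $c\pm2\sqrt d\,Ae_i$. Their convex hull contains $c+2AB$.

A fixed sequence of *tokens* $x_1,\dots,x_N\in X$ is revealed in order, where $N=\lceil\eta^{-\kappa-1}\rceil$.

1. After seeing some token $x_\sigma$, the player opens a pair $(x_\sigma,A)$.
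2. Let $\tau$ be the first later index whose token is captured, or $\infty$ if there is none. If $\tau\ge N$, the loss is $1$.
3. Otherwise, for each target $a$, the player assigns weights $w_i^a\ge0$ to the tokens $i>\tau$. These weights sum to one, and $w_i^a$ is chosen on seeing $x_i$. The loss is $\sum_a|a-\sum_iw_i^ax_i|$.

**Lemma 1 (Repair strategy).** *There is a randomized strategy with expected loss at most $C_d\eta$ on every token sequence. It can be computed in time depending only on $d$ and $\eta$.*

We prove this in Section 4.3. The value of $\eta$ will depend only on $d$.

### 3.2 Nesting the game

We next process a stream $z_1,z_2,\ldots\in Y$ whose points are seen *before* they are labeled. Some points are *marked* after being labeled. A marked point is available as a label from then on.

Fix a depth $k$ and an integer $T_0$. Put $K=\lceil1/\eta\rceil$ and $T_j=4KNT_{j-1}$. The procedure $\mathsf{Sel}_j$ reads at most $T_j$ points. It assigns weights $w(t,p)\ge0$ to pairs consisting of the current point and an available label. Its *residual* at $p$ is $\sum_tw(t,p)(z_t-p)$.

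Each call has its own affine coordinates, in which its inputs lie in $B$. The top call uses the original coordinates. The *region* of a call is the intersection of its unit ball with the unit balls of its ancestors.

The procedure $\mathsf{Sel}_0$ waits for its $T_0$-th input. It puts weight one on that input, using the earliest marked point in its region as the label, if one exists.

For $j\ge1$, $\mathsf{Sel}_j$ performs $K$ consecutive independent trials of the following form.

1. Read $N$ blocks of $4T_{j-1}$ points. Choose one position in each block uniformly in advance. The point there, rounded to $X$, is the next token for the strategy of Lemma 1.
2. Suppose the strategy opens $(c,A)$ after block $\sigma$. Start a child $\mathsf{Sel}_{j-1}$ with coordinates $A^{-1}(z-c)$. Pass it the points of blocks $\sigma+1,\dots,\min(\tau,N)$ whose roundings are captured, up to $T_{j-1}$ points.
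3. If $\tau<N$, repair each label $p$ at which the child has a residual $r\ne0$, measured in the child's coordinates. The point $p-Ar/|r|$ lies in $c+2AB$, so it is a convex combination $\sum_a\lambda_aa$ of targets. For each $i>\tau$, put weight $|r|\sum_a\lambda_aw_i^a$ with label $p$ on the point that supplies token $i$.

There are at most $(|X||\mathcal A|)^k$ possible regions for calls to $\mathsf{Sel}_0$. Call the stream *well marked* if every such region that receives $T_0-1$ points has a marked point among those first $T_0-1$.

### 3.3 Labeling the whole stream

A call to $\mathsf{Sel}_k$ puts weight on few points, so we use a *cascade* of $6^kT$ independent copies. Each copy splits its input into consecutive runs of $\mathsf{Sel}_k$. It gives the current point label $p$ with probability $w(t,p)/(3K)^k$, and otherwise passes the point to the next copy. Lemma 2 shows that these probabilities sum to at most one. A point that passes every copy receives a fixed default label $p_0\in Y$.

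### 3.4 Prediction rule

The forecaster cannot see an outcome before labeling it. It therefore runs the cascade on a fictitious stream and keeps its real residuals close to the fictitious ones. Let $\varepsilon=T^{-1/(\kappa+6)}$.

**Algorithm 1.** Start with $P=\{p_0\}$. Each label $p$ has a vector $\Lambda(p)$, initially zero. On round $t$:

1. Find a distribution $\pi_t$ on $P$ and a point $z_t\in Y$ such that
$$
\max_{y\in Y}\sum_p\pi_t(p)\langle\Lambda(p),y-p\rangle\le\min_{p\in P}\langle\Lambda(p),z_t-p\rangle+1.\tag{2}
$$
2. Predict $p_t\sim\pi_t$ and observe $y_t$.
3. Run the cascade on $z_1,\dots,z_t$, with the existing marks and fresh randomness. Let $\hat p_t$ be its label for $z_t$.
4. Add $\pi_t(p)(y_t-p)-\mathbf 1\{\hat p_t=p\}(z_t-p)$ to each $\Lambda(p)$.
5. With probability $\varepsilon^2$, mark $z_t$ and add it to $P$.

Condition (2) asks for an approximate equilibrium of a $|P|\times n$ zero-sum game with payoffs $O(T)$. Multiplicative weights finds one in polynomial time.

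## 4 Bounding the calibration error

We first bound the residuals of the nested procedure. We then transfer the bound to the realized forecasts. Finally, we prove Lemma 1.

### 4.1 Nested repair shrinks residuals

Take $\eta$ small enough that the expected loss in Lemma 1 is at most $1/4$.

**Lemma 2 (Weight and residual bounds).** *There is a constant $b_d\ge1$, independent of $\eta$, such that the following hold for $\mathsf{Sel}_j$ on every fixed input.*

*(i) Its total weight is at most $(3K)^j$.*

*(ii) If it receives $T_j$ points of a well-marked stream, its expected total weight is at least $(K/2)^j$.*

*(iii) The expected sum of its residual norms, in its own coordinates, is at most $2(b_d/2)^j$.*

*Proof.* All three claims hold for $j=0$. We use induction.

A child of total weight $W$ has residual norms summing to at most $2W$. Repair therefore adds weight at most $2W$, which proves (i).

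For (ii), let $m_i$ be the fraction of points in block $i>\sigma$ whose roundings are captured. Given the earlier tokens and the opened pair, token $i$ is captured with probability $m_i$. Hence
$$
\Pr\Big(\tau\le N,\ \sum_{\sigma<i\le\tau}m_i<\tfrac14\Big)
=\mathbb E\sum_{i\le N}m_i\mathbf 1\Big\{\sigma<i\le\tau,\ \sum_{\sigma<l\le i}m_l<\tfrac14\Big\}\le\tfrac14 .
$$
Also $\Pr(\tau\ge N)\le1/4$. Each trial therefore gives its child a full input with probability at least $1/2$.

For (iii), condition on a trial's tokens and on the randomness of its game strategy. This fixes the loss and the child's input, while the child's randomness remains independent. The repair weights for $p$ sum to $|r|$. If their weighted mean is $\bar z$, the repaired residual is
$$
Ar+|r|(\bar z-p)=|r|\Big(\bar z-\sum_a\lambda_aa\Big).
$$
Its norm is at most $|r|(\text{loss}+\eta)$. If $\tau\ge N$, the loss is one and $|Ar|\le2|r|$. A complete trial thus multiplies the child's bound by at most $C_d\eta$ in expectation. At most one trial is cut short, and it multiplies the bound by at most $4$. Since $KC_d\eta+4\le2C_d+4$, claim (iii) follows. ∎

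**Lemma 3 (Cascade bound).** *Fix a well-marked stream of length at most $T$. Let $\hat\pi_t$ be the distribution of the cascade's label for $z_t$. Then*
$$
\sum_p\Big|\sum_t\hat\pi_t(p)(z_t-p)\Big|\le4(b_d\eta)^kT+4T_k .
$$

*Proof.* The input of each copy is independent of its own randomness. By Lemma 2(ii), a complete run labels at least $6^{-k}$ points in expectation. The expected number of complete runs over all copies is therefore at most $6^kT$. There are at most $6^kT$ incomplete runs. By Lemma 2(iii) and Jensen's inequality, all runs together contribute at most
$$
2\cdot6^kT\cdot\frac{2(b_d/2)^k}{(3K)^k}\le4(b_d\eta)^kT .
$$
The last copy has the fewest complete runs, so it has at most one in expectation. At most $2T_k$ points receive the default label in expectation, and each contributes at most $2$. ∎

### 4.2 From labels to forecasts

Fix $\eta$, depending only on $d$, so small that also $b_d\eta\le1/2$ and $4KN\le(b_d\eta)^{-\kappa-3}$. Let $k$ be the least integer with $(b_d\eta)^k\le\varepsilon$, and set
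$$
T_0=1+\big\lceil\varepsilon^{-2}\log\big(4(|X||\mathcal A|)^k/\delta\big)\big\rceil .
$$
Then $(4KN)^k\le C_d\varepsilon^{-\kappa-3}$ and $T_k\le C_d\,\varepsilon T\log(T/\delta)$.

**Corollary 1 (Error in a known polytope).** *With probability at least $1-\delta$, Algorithm 1 has $|P|\le C\varepsilon^2T\log(T/\delta)$ and, for every $t\le T$,*
$$
\sum_p\Big|\sum_{u\le t:\,p_u=p}(y_u-p)\Big|\le C_d\,\varepsilon T\log(T/\delta).
$$
*It uses at most $C_d(nT\log(2/\delta))^C$ operations.*

*Proof.* Marks are drawn after the points are chosen. A union bound over regions shows that the fictitious stream is well marked with probability at least $1-\delta/4$. A Chernoff bound gives the bound on $|P|$ with the same probability.

Regard $\Lambda$ as one Euclidean vector. Each increment has norm at most $4$. By (2), its inner product with the current $\Lambda$ is at most $1$. Hence $|\Lambda|^2\le18T$ throughout.

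The realized residual at $p$ is the sum of the four terms
$$
\sum_u(\mathbf 1\{p_u=p\}-\pi_u(p))(y_u-p),\qquad\Lambda(p),
$$
$$
\sum_u(\mathbf 1\{\hat p_u=p\}-\hat\pi_u(p))(z_u-p),\qquad\sum_u\hat\pi_u(p)(z_u-p).
$$
Index labels by order of creation and stack each term over $p$. The first term is a martingale with bounded increments. So is the third, because the cascade is rerun with fresh randomness. By (1) and Cauchy–Schwarz, the first three terms contribute $O(\sqrt{|P|T\log(8/\delta)})$ with probability at least $1-\delta/2$.

The distribution $\hat\pi_u$ is a deterministic function of the fictitious stream through $u$. Lemma 3 therefore bounds the fourth term on every well-marked realization and every prefix.

Each round runs $6^kT$ copies on at most $T$ points, and each run uses at most $K^k$ labels. Both $6^k$ and $K^k$ are at most $C_dT$. This gives the operation count. ∎

### 4.3 Convex geometry makes repair possible

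A *convex submartingale* is an adapted sequence of convex functions $f_t:2B\to[-1,1]$ on a finite filtered probability space, such that $f_t(x)\le\mathbb E[f_{t+1}(x)\mid\mathcal F_t]$ for all $x$.

An *$\eta$-cell* consists of a time interval $I$, a point $c$, an origin-centered ellipsoid $Q$ with $c+2Q\subseteq2B$, and an affine function $\ell$ such that
$$
|f_t-\ell|\le\eta\quad\text{on }c+2Q\text{ for all }t\in I .
$$
It *covers* $(t,x)$ if $t\in I$ and $x\in c+Q$.

An *online cover* is a finite random family of weighted cells with two properties. Every $(t,x)$ with $x\in B$ is covered with total weight at least one. The cells alive at time $t$ and their weights are known at time $t$, apart from when those cells will end.

**Lemma 4 (Online covers).** *For every $d$ and $\eta\in(0,1)$, there is $\eta_0>0$ such that every convex submartingale with $\|f_t-f_{t-1}\|_\infty\le\eta_0$ has an online cover by $\eta$-cells of expected total weight at most $C_d\eta^{-\kappa}$.*

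Appendices A and B prove this lemma.

*Proof of Lemma 1.* Restricting weights to a sufficiently fine grid changes the loss by at most $\eta$ and makes the game finite. By the minimax theorem, it suffices to handle an arbitrary known distribution over token sequences. Linear programming then finds a strategy for all sequences.

**Step 1. Define the cost of a target.** Let
$$
g_i(a)=\min_w\ \mathbb E\Big[\,\Big|a-\sum_{l\ge i}w_lx_l\Big|\ \Big|\ x_1,\dots,x_i\Big],
$$
where $w$ ranges over adapted nonnegative weights summing to one. This function is convex and $1$-Lipschitz, takes values in $[0,3]$ on $2B$, and vanishes at $x_i$. Taking $w_i=0$ shows that $g_i/3$ is a convex submartingale.

**Step 2. Make the increments small.** Between tokens, first interpolate in small steps from $g_i$ to its successor's conditional expectation. Then reveal $x_{i+1}$ gradually. Choose two values with positive conditional probabilities $u,u'$, and transfer mass $\min(\eta_0,u,u')$ between them in a fair random direction. Repeat until one value remains, which happens almost surely.

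The conditional expectations of $g_{i+1}/3$ along this walk are convex and have small increments. Given the revealed tokens, the auxiliary randomness used so far is independent of later tokens. Truncate the process so that all tokens are revealed with probability at least $1-\eta$, and apply Lemma 4.

**Step 3. Open a cell.** Choose $\sigma$ uniformly. When $x_\sigma$ is revealed, sample a cell covering it with probability proportional to weight. Write $Q=A_0B$ with $0\prec A_0\preceq I$. Open $(x_\sigma,A)$, where $A\in\mathcal A$ is within $\eta$ of $A_0/(2\sqrt d)+8\eta I$.

For every unit vector $u$,
$$
|Au|\ge\max\Big\{\frac{|A_0u|}{2\sqrt d},\,8\eta\Big\}-\eta\ge\frac{|A_0u|}{4\sqrt d}+\eta .
$$
Thus every token in $x_\sigma+Q/(4\sqrt d)$ is captured. Each target is within $18\sqrt d\,\eta$ of $x_\sigma+Q\subseteq c+2Q$.

For $a\in c+2Q$, the point $a'=(4x_\sigma-a)/3$ also lies in $c+2Q$. Since $g_\sigma(x_\sigma)=0$ and $g_\sigma\ge0$, we have $\ell(a)=4\ell(x_\sigma)-3\ell(a')\le7\eta$. Hence $g_i\le C_d\eta$ at every target while the cell is alive.

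**Step 4. The cell usually survives.** Partition each set $c+Q$ into at most $C_d$ pieces whose differences lie in $Q/(4\sqrt d)$. Call a token *late* for a cell if it is among the last two tokens that the cell covers in its piece. A cell has at most $2C_d$ late tokens, and each token selects it with probability at most its weight. The selected token is therefore late with probability at most $C_d\eta^{-\kappa}/N\le C_d\eta$.

Outside this event and the truncation event, $\tau<N$ and the cell is alive at token $\tau+1$. For each target $a$, use the weights attaining $g_{\tau+1}(a)$. These costs are always at most $C_d$, so the expected loss is at most $C_d\eta$. ∎

## 5 Choosing the subspace

Put $m=1+\lceil n\log_2(1+T^2)\rceil$ and $\nu^2=8T\log(4m/\delta)$. Maintain an $n\times n$ matrix $\Sigma$, initially zero, and proceed in epochs.

At the start of an epoch, let $V$ be the span of the eigenvectors of $\Sigma$ with eigenvalues above $m\nu^2$. Let $\Pi$ be the orthogonal projection onto $V$. Run Algorithm 1 on the outcomes $\Pi y_t$, with $Y=\Pi\Delta_{n-1}$, horizon $T$ and failure probability $\delta/(2m)$. If $V=\{0\}$, use the single label $0$. Announce the point of $\Delta_{n-1}$ nearest to the selected label.

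Let $S$ have one column for each label, equal to the sum of the epoch's outcomes with that label. When $\|(I-\Pi)S\|_F^2\ge2m\nu^2$, add $SS^{\mathsf T}$ to $\Sigma$ and start a new epoch.

*Proof of Theorem 1.* Each update multiplies $\det(m\nu^2I+\Sigma)$ by at least
$$
1+\operatorname{tr}\big((m\nu^2I+\Sigma)^{-1}SS^{\mathsf T}\big)\ge2 .
$$
Since $\operatorname{tr}\Sigma\le T^2$, there are at most $m$ epochs.

Let $\bar S$ be defined like $S$, with $\mu_t$ in place of $y_t$. By (1), with probability at least $1-\delta/2$, we have $\|S-\bar S\|_F\le\nu$ throughout every epoch. Every unit vector $u$ orthogonal to all the means then satisfies $u^{\mathsf T}\Sigma u\le m\nu^2$. The means span a space of dimension $s+1$, so $\dim V\le s+1$ throughout.

The average outcome for a label lies in the simplex. Projecting the label onto the simplex cannot increase its Euclidean distance from that average. Write $\lambda=\log(nT/\delta)$, and let $\varepsilon$ be its value for $d=s+1$. By Corollary 1 and Cauchy–Schwarz, the Euclidean calibration error of any prefix of an epoch is at most
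$$
C_s\varepsilon T\lambda+\sqrt{|P|}\,\big(\sqrt{2m}\,\nu+1\big)\le C_s\sqrt m\,\varepsilon T\lambda .
$$
Corollary 1 holds in all epochs with probability at least $1-\delta/2$. Sum over epochs and multiply by $\sqrt n$ to pass to $\ell_1$. Merging labels with equal forecasts only decreases the error. The operation count also follows from Corollary 1. ∎

## 6 Matching lower bound

The adversary traverses a tree of nested clusters in $s-2$ dimensions and leaves each node after a random number of children. Two further coordinates are quadratic functions of the position. The first records the squared distance between points that share a forecast. The second records the level at which their paths separate.

A residual meant to be repaired at one level then cannot be repaired at a higher level if the node ends early. This forces each round to cost about the squared spacing between leaves, which is $T^{-2/(s-2)}$. Appendix C gives the proof.

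## Appendix A. Conjugate values change rarely

For a convex function $f:2B\to[-1,1]$, define its *regularization* on $\mathbb R^d$ by
$$
F(x)=\max\{f(x),\,8|x|-13\}+\tfrac12|x|^2,
$$
using the second entry of the maximum outside $2B$. The maximum is convex and $8$-Lipschitz. It equals $f$ on $\frac32B$, lies in $[-1,1]$ on $\frac74B$, and does not depend on $f$ elsewhere. Regularization preserves the submartingale property. Write $F^*(w)=\max_x\{\langle w,x\rangle-F(x)\}$.

**Lemma 5 (Phases).** *Let $F_t$ be the regularization of a convex submartingale, let $|w|\le10$, and let $\theta\in(0,1/2)$. Put $q=\lceil\log_2d\rceil+8$ and $L=q(q+\log(1/\theta))$. Time can be divided by stopping times into phases such that $F_t^*(w)$ varies by at most $\theta$ within each phase, and the expected number of phases is at most $\exp(Cd^{2/3}L^4)$.*

*Proof.* Write $G=F-\langle w,\cdot\rangle$, so that $\min G=-F^*(w)$.

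**Step 1. Reduce to a query problem.** Consider an unknown $G$ of this form. A query is a probability measure $\mu$. An answer is any $G'$ of the same form with $\|G'-G\|_{L^2(\mu)}\le\xi$. Steps 2–4 give a deterministic solver that estimates $\min G$ within $\theta/2$ using $O(d^{2/3}L^3)$ queries, for some $\xi=e^{-O(L)}$.

This suffices. Start with one phase containing all times. Given a phase and its transcript, let $\mu$ be the solver's next query. Start a new subphase whenever $G_t$ moves more than $\xi$ in $L^2(\mu)$ from its value at the start of the current subphase. Use that starting value as the subphase's answer.

A submartingale $Z_t\in[0,2]$ satisfies $\mathbb E(Z_t-Z_{t-1})^2\le\mathbb E(Z_t^2-Z_{t-1}^2)$. Its squared increments along stopping times therefore have expected sum at most $4$. Integrating over $\mu$, each phase has at most $1+4/\xi^2$ subphases in conditional expectation. All functions in a final phase share a valid transcript, so their minima differ by at most $\theta$.

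**Step 2. Set up a convex program over Gaussians.** Let $z\sim N(0,I)$ and $R=C_1dL^{3/2}$ for a large constant $C_1$. The solver maintains an invertible affine map $\mathcal T$ and a scale $\Lambda$. Put $h=(G\circ\mathcal T-\min G)/\Lambda$, and let $x^*$ be its minimizer. The invariant is
$$
\mathbb Eh(z)\le1,\qquad|x^*|\le R.\tag{3}
$$
It holds initially for the identity map and $\Lambda=Cd$.

Let $\gamma=1/(128q)$ and $\varphi(a)=a^{-q}+(a-8)^2$. For $m\in\mathbb R^d$ and symmetric $A\succ0$, define the convex function
$$
\Phi(m,A)=\mathbb Eh(m+Az)+(|m|/R-1)_+^2+\frac\gamma d\operatorname{tr}\varphi(A).
$$
We measure distances between matrices in Frobenius norm. The unknown value $\min G$ only shifts $\Phi$ by a constant. By (3) and convexity,
$$
\Phi(0,I)\le2,\qquad\Phi\big(x^*/q,\,(1-1/q)I\big)\le1-\frac1{2q}.
$$
On $\{\Phi\le3\}$, the penalties force $A\succeq I/4$ and distance at most $D=4R$ from $(0,I)$.

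A *stage* finds a point with $\Phi\le1-1/(4q)$ and $|\nabla\Phi|\le\zeta:=e^{-L}/R$. It replaces $\mathcal T(x)$ by $\mathcal T(m+Ax)$ and multiplies $\Lambda$ by $1-1/(4q)$. Step 3 shows that $A\preceq9I$ and that (3) is preserved.

After $O(L)$ stages, $\Lambda\le\theta/4$. Querying the law of $\mathcal T(z)$ then gives the estimate. Throughout, $1/\Lambda$ and the norm of the linear part of $\mathcal T$ are $e^{O(L)}$.

**Step 3. Restore the invariant.** Only the bound on the minimizer needs proof. Let $h_1(x)=h(m+Ax)$, with minimizer $v=A^{-1}(x^*-m)$. Since $|m|\le2R$, we have $|Av|\le3R$ and $|v|\le12R$. Approximate stationarity in $m$ gives $|\mathbb E\nabla h(m+Az)|\le3/R$.

Let $H\succeq0$ be the Hessian of $\mathbb Eh(m+Az)$ in $m$. By Gaussian integration by parts, approximate stationarity in $A$ says that
$$
\Big\|\tfrac12(HA+AH)+\tfrac\gamma d\varphi'(A)\Big\|_F\le\zeta .
$$
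Read this in an eigenbasis of $A$. Since $\varphi'\ge1$ on $[9,\infty)$, it implies $A\preceq9I$. It also shows that $\widetilde H=AHA$ satisfies
$$
\Big\|\widetilde H-\tfrac\gamma d\psi(A)\Big\|_F\le9\zeta,\qquad\psi(a)=qa^{-q}+2a(8-a).\tag{4}
$$
Because $\frac\gamma d\operatorname{tr}A^{-q}\le1$, we obtain $\operatorname{tr}\widetilde H\le2q$.

Put $U=\langle\nabla h_1(z),z\rangle$ and $Z=\langle\nabla h_1(z),v\rangle$. Convexity gives $Z\le U$ and $U\ge-h_1(0)\ge-1$. Also $\mathbb EU=\operatorname{tr}\widetilde H$ and $|\mathbb EZ|\le9$. Hence $\mathbb E|Z|\le2(2q+1)+9\le6q$.

Integration by parts gives $\widetilde Hv=\mathbb E[zZ]$, and $\mathbb EZ^2\le R^2e^{O(L)}$. For a unit vector $u$, truncate $|\langle u,z\rangle|$ at $C\sqrt L$ and apply Cauchy–Schwarz to the tail. This yields
$$
|\widetilde Hv|\le Cq\sqrt L+Re^{-L}.
$$

We have $\psi\ge3$ on $[1/4,6]$. By (4), the component of $v$ in the eigenspaces of $A$ with eigenvalue at most $6$ has norm at most $Cdq^2\sqrt L+R/4$. This is at most $R/2$, since $q^2\le L$. The remaining component has norm at most $|Av|/6\le R/2$. Thus $|v|\le R$.

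**Step 4. Implement a stage.** Write points as $\omega=(m,A)$. Let $\omega_0=(0,I)$ and $\rho=10^{-3}$. For an affine space $\mathcal P\ni\omega_0$ of dimension at most two, put
$$
\mathcal D(\mathcal P)=\{\omega:\operatorname{dist}(\omega,\mathcal P)\le\rho,\ |\omega-\omega_0|\le2D,\ A\succeq I/8\}.
$$
We claim that one query gives a convex function agreeing with $\Phi$ on this set, in value and gradient, within $\xi'=e^{O(L)}\sqrt\xi$.

Cover the set by $O(D^2)$ balls of radius $4\rho$ centered in it. Query the image under $\mathcal T$ of the uniform mixture of the Gaussians $N(m,A^2)$ at their centers. Whiten by the Gaussian at a center. Any Gaussian with parameters within $5\rho$ of that center then has mean $b$ and covariance $S$ with $|b|,\|S-I\|_F\le1/10$. Its density ratio has second moment
$$
\det(S(2I-S))^{-1/2}\exp\big(b^{\mathsf T}(2I-S)^{-1}b\big)\le2 .
$$
By Cauchy–Schwarz, replacing $G$ by the answer changes $\Phi$ by at most $e^{O(L)}\xi$ on these larger balls. Differentiating the Gaussian density shows that both versions of $\Phi$ have $e^{O(L)}$-Lipschitz gradients there. The claim follows.

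At iteration $j$, let $\mathcal P_j$ be the affine hull of $\omega_0$, $\omega_{j-1}$ and $\omega_0+\sum_{i<j}u_i$. Let $\omega_j$ minimize the approximate function on $\mathcal D(\mathcal P_j)$. Write its gradient there as $g_ju_j$, where $g_j\ge0$ and $|u_j|=1$.

Since $\Phi(\omega_j)\le3$, only the distance constraint to $\mathcal P_j$ can be active. If $g_j>0$, then $u_j$ is normal to $\mathcal P_j$, and $\langle u_j,\omega-\omega_j\rangle=\rho$ for all $\omega\in\mathcal P_j$.

Let $\omega^*$ minimize $\Phi$. Put $\Delta_j=\Phi(\omega_j)-\Phi(\omega^*)$ and $a_j=\langle u_j,\omega_0-\omega^*\rangle$. Convexity gives
$$
\Delta_{j-1}-\Delta_j\ge\rho g_j-2\xi',\qquad\Delta_j\le g_ja_j+2D\xi'.
$$
Suppose $\Delta_j\ge8D\xi'/\rho$ for all $j\le J$. Then $g_j>0$, $0<a_j\le D$, and
$$
\Delta_{j-1}\ge\Delta_j\Big(1+\frac{\rho}{4a_j}\Big).
$$
Each $u_j$ is orthogonal to the sum of its predecessors, so $\sum_{j\le J}a_j\le D\sqrt J$. At least half of the $a_j$ are therefore at most $2D/\sqrt J$. Hence
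$$
\log\frac{\Delta_0}{\Delta_J}\ge\frac J2\log\Big(1+\frac{\rho\sqrt J}{8D}\Big).
$$
The left side is $O(L)$, so this is impossible for a suitable $J=O(D^{2/3}L)=O(d^{2/3}L^2)$.

The gap increases by at most $2\xi'$ per iteration. Thus $\Delta_J\le(8D/\rho+2J)\xi'$. For a sufficiently small $\xi=e^{-O(L)}$, this and the Lipschitz gradient give both requirements of a stage. ∎

## Appendix B. Online covers

### B.1 Local geometry

Fix a regularized function $F$ and $\theta\le e^{-6}$. Define
$$
D(x,w)=F(x)+F^*(w)-\langle w,x\rangle\ge0,\qquad\Psi(x)=\{w:D(x,w)\le\theta\},
$$
$$
M(x)=\{v:F(x+v)+F(x-v)-2F(x)\le\theta\}.
$$
Both sets are convex bodies, and $\frac\theta{17}B\subseteq M(x)=-M(x)\subseteq\sqrt\theta B$. For $|x|\le5/4$, we have $\Psi(x)\subseteq10B$.

**Lemma 6 (Local inequalities).**

*(a) $\langle w-w',y-x\rangle\le D(x,w)+D(y,w')$.*

*(b) If $v\in M(x)$, then $D(x+v,w)\le2D(x,w)+\theta$.*

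*(c) If $\langle w-w',v\rangle\le\theta/2$ for all $w,w'\in\Psi(x)$, then $v\in M(x)$.*

*(d) If $y\in x+\frac12M(x)$, then $M(x)\subseteq4M(y)$.*

*(e) If $|w-w'|\le\sqrt\theta$, then $D(y,w')\le2D(y,w)+\theta$ for all $y$.*

*Proof.* In (a), the two sides differ by $D(x,w')+D(y,w)\ge0$. For (b), the function $D(\cdot,w)$ is nonnegative and has the same second differences as $F$.

For (c), subtract a supporting affine function, so that $F\ge F(x)=0$ and $0\in\Psi(x)$. By Rockafellar (1970, Section 23),
$$
\max_{w\in\Psi(x)}\langle w,v\rangle=\inf_{r>0}\frac{F(x+rv)+\theta}{r}.
$$
If $v\notin M(x)$, we may assume $F(x+v)>\theta/2$ after changing its sign. The infimum is then at least $\min\{\theta,F(x+v)\}>\theta/2$.

For (d), take a subgradient $w$ at $x$ and $v\in\frac12M(x)$. By (b), $D(y\pm v,w)\le\theta$. The second difference at $y$ is at most $2\theta$, so $v/2\in M(y)$.

For (e), strong convexity at the midpoint of $y$ and $z$ gives
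$$
F(y)-F(z)+\langle w,z-y\rangle\le2D(y,w)-\tfrac14|z-y|^2 .
$$
Add $\langle w'-w,z-y\rangle$ and maximize over $z$. ∎

Fix a $\sqrt\theta$-net $\mathcal N\subset10B$ of size at most $(C/\sqrt\theta)^d$, and let $|x|\le5/4$. By John's theorem, there are a point $w_0$ and an origin-centered ellipsoid $E$ with
$$
w_0+E\subseteq\Psi(x)\subseteq w_0+dE .
$$
A *monitor* of $x$ is a point of $\mathcal N$ within $\sqrt\theta$ of $\frac12(w_0+\Psi(x))$. Every monitor $w$ satisfies, for $\lambda\ge1$,
$$
D(x,w)\le3\theta,\qquad\{y:D(y,w)\le\lambda\theta\}\subseteq x+32d\lambda\,M(x).\tag{5}
$$
The first bound follows from (e). For the second, let $w_1\in\frac12(w_0+\Psi(x))$ be within $\sqrt\theta$ of $w$. Then $D(y,w_1)\le3\lambda\theta$ and $w_1+\frac12E\subseteq\Psi(x)$. By (a), $\langle e,y-x\rangle\le8\lambda\theta$ for all $e\in E$. Now apply (c).

**Lemma 7 (Monitors control the local function).** *Let $F,G$ be regularized functions. Suppose $|F^*-G^*|\le\theta$ at every monitor of $x$ for either function. Then $|F(x)-G(x)|\le4\theta$, and each of $M_F(x),M_G(x)$ is contained in $208$ times the other. For every monitor $w$ for $F$, the function $\ell=\langle w,\cdot\rangle-F^*(w)$ satisfies $|G-\ell|\le18\theta$ on $x+M_F(x)/208$.*

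*Proof.* A monitor $w$ for $F$ gives $G(x)\ge\langle w,x\rangle-G^*(w)\ge F(x)-4\theta$. The reverse bound is symmetric. Hence every monitor for either function has $D_F(x,w),D_G(x,w)\le8\theta$.

Let $w_0$ be the John center of $\Psi_G(x)$. By (e), $D_F(x,\cdot)\le17\theta$ on $\frac12(w_0+\Psi_G(x))$. For $w,w'\in\Psi_G(x)$ and $v\in M_F(x)$, parts (a) and (b) give
$$
\tfrac12\langle w-w',v\rangle\le17\theta+35\theta .
$$
By (c), $v/208\in M_G(x)$. The other inclusion is symmetric. Finally, for a monitor $w$, part (b) gives $0\le D_G(\cdot,w)\le17\theta$ on $x+M_G(x)$, which proves the last claim. ∎

### B.2 Proof of Lemma 4

Choose $\theta$ by $\log(1/\theta)=6+d^{1/12}/q$. Then $L=O(d^{1/12})$, so Lemma 5 gives each $w\in\mathcal N$ at most $e^{Cd}$ phases in expectation. We first build a cover by $20\theta$-cells, assuming increments of size at most $\theta$. A subscript $t$ refers to $F_t$.

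Let $x$ range over the points of a fine lattice in $\frac54B$, and give each point mass $\mu_0$ equal to the lattice covolume. Every convex set whose lattice points we count below contains a ball of a fixed radius. Choose the lattice so fine that the mass of each such set is within a factor two of its volume.

**Step 1. Define the cells.** For each $x$, divide time into consecutive intervals. An interval starting at $u$ is $[u,t)$, where $t$ is the first later time such that some monitor of $x$ for $F_u$ or $F_t$ has $u$ and $t$ in different phases. If there is no such time, the interval continues to the end.

Lemma 7 compares $F_u$ with every function in the interval. Allowing one more increment gives, for $u\le r\le t$,
$$
|F_r(x)-F_u(x)|\le5\theta,\qquad C^{-1}M_u(x)\subseteq M_r(x)\subseteq CM_u(x),\tag{6}
$$
and $|F_r-\ell|\le19\theta$ on $x+M_u(x)/208$.

This last set lies in $\frac32B$. Subtracting the tangent of $\frac12|\cdot|^2$ at $x$ from $\ell$ gives an affine function $\ell'$ with $|f_r-\ell'|\le20\theta$ there. By John's theorem, choose an ellipsoid $Q$ with
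$$
2Q\subseteq M_u(x)/208\subseteq2\sqrt d\,Q .
$$
Give the resulting cell preliminary weight $\mu_0/\operatorname{vol}M_u(x)$.

**Step 2. Check coverage.** Fix a time $r$ and $y\in B$. Let $x\in y+c\,d^{-1/2}M_r(y)$, where $c$ is a small universal constant. Applying Lemma 6(d) twice shows that $M_r(x)$ and $M_r(y)$ agree within a factor four.

By (6), the current cell at $x$ covers $(r,y)$ and has preliminary weight at least $C^{-d}\mu_0/\operatorname{vol}M_r(y)$. Multiplying all weights by $(Cd)^d$ therefore gives an online cover.

**Step 3. Bound the total weight.** Charge each cell to a net point $w$ and one of its phases $J$ in one of two ways.

- *Type I.* The cell is ended by a monitor $w$ for $F_u$, or it continues to the end and $w$ is any such monitor. Take $J\ni u$. The cell's last time is then $\max J$.
- *Type II.* Otherwise, it is ended by a monitor $w$ for $F_t$. Take $J\ni t$. Then $u<\min J\le t$.

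Fix $w$, $J$, a type, and a range $[V,2V)$ for $\operatorname{vol}M_u(x)$. Each $x$ contributes at most one cell to this class.

For Type I, take a cell with the latest start $u$, and let $x$ be its center. Every cell in the class is alive at time $u$. By (5) and (6), each center $x'$ has $D_u(x',w)\le9\theta$.

For Type II, take a cell with the earliest endpoint $t$, and let $x$ be its center. Any other cell has $u'<t\le t'$ and $t'\in J$. Hence its center has $D_t(x',w)\le3\theta+10\theta+\theta$.

In both cases, (5) and (6) place all centers in $x+Cd\,M_u(x)$. The class therefore has preliminary weight at most $(Cd)^d$. There are $O(d\log(1/\theta))$ volume ranges. Summing over classes, phases and net points, the cover has expected weight at most
$$
W=e^{Cdq}\,\theta^{-d/2}.
$$

**Step 4. Iterate.** Condition on the start of a cell. The process $(f_{r\wedge t}-\ell')/(20\theta)$ on $x+2Q$ is a convex submartingale after an affine change of coordinates. Cover it in the same way, restrict the new cells to $[u,t)$, and multiply weights.

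If the original increments are at most $\theta(20\theta)^j$, we can repeat this for $j$ levels. The result is an online cover by $(20\theta)^j$-cells of expected weight at most $W^j$. Take the least $j$ with $(20\theta)^j\le\eta$. Since
$$
\frac{\log W}{\log(1/(20\theta))}\le\frac d2+Cd^{11/12}q^2\le\kappa,
$$
the expected weight is at most $W\eta^{-\kappa}$. ∎

## Appendix C. Proof of Theorem 2

Merging unused coordinates into a used one cannot increase the error, so assume $n=s+1$. Fix an integer $k>2/\gamma$. Constants in this appendix may depend on $s$ and $k$.

**Step 1. Construct the tree.** Let $\Gamma$ be a large constant, $b=\lfloor T^{1/k}\rfloor$, and $\rho=b^{-1/(s-2)}/\Gamma$. Choose an ordered alphabet of $b$ points in the unit ball of $\mathbb R^{s-2}$, with pairwise distances at least $\Gamma\rho$. Nodes are words $v=(v_1,\dots,v_j)$ of length at most $k$. Put
$$
x_i(v)=\sum_{l=i}^j\rho^{l-1}v_l,\qquad Y(v)=\Big(x_1(v),\ |x_1(v)|^2,\ \sum_{i\le k}|x_i(v)|^2\Big).
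$$
Identify $\mathbb R^s$ with the affine hull of the simplex by a map independent of $T$, so that every $Y(v)$ has all probabilities at least $1/(2n)$.

Traverse the tree depth first. Each visited internal node $u$ visits its first $n_u$ children, where the $n_u$ are independent and uniform on $\{0,\dots,b\}$. Each visited leaf $\ell$ supplies one categorical outcome with mean $Y(\ell)$. The expected number of these rounds is $(b/2)^k$. Fill the remaining rounds with one uniformly random vertex. We may reveal the traversal to the forecaster as it proceeds.

Let $R_t(p)$ be the residual at $p$ after round $t$, and let $\mathcal E$ be the expected error when the traversal ends. Repeating vertex $i$ cannot decrease coordinate $i$ of any residual. Residual coordinates sum to zero, so $\mathbb E\operatorname{Cal}(T)\ge\mathcal E/(2n)$.

Suppose $\Xi_{u,c}\ge0$ is known once $u$ has finished $c$ children. The node then ends with conditional probability at least $1/(b+1)$. Hence
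$$
\mathbb E\sum_{c\le n_u}\Xi_{u,c}\le(b+1)\,\mathbb E\,\Xi_{u,n_u}.\tag{7}
$$

**Step 2. Introduce local coordinates.** For $v$ of depth $j$ and $r=(\xi,r_1,r_2)$, define
$$
\alpha_v(r)=r_1-2\langle x_1(v),\xi\rangle,\qquad\beta_v(r)=r_2-2\Big\langle\sum_ix_i(v),\xi\Big\rangle,
$$
$$
\|r\|_v=\rho^j|\xi|+|\alpha_v(r)|+|\beta_v(r)| .
$$
Every descendant $v'$ satisfies $\|Y(v')-Y(v)\|_v\le10k\rho^{2j}$. Let $P_v$ be the ball of radius $20k\rho^{2j}$ about $Y(v)$ in this norm. At the root, let $P_v$ be the whole space.

If $u$ is the parent of $v$, then $\|\cdot\|_v\le5k\|\cdot\|_u$ and $\|\cdot\|_u\le(5k/\rho)\|\cdot\|_v$. For large $\Gamma$ and $T$, it follows that $P_v\subseteq P_u$ and that the sets at any one depth are disjoint.

Suppose a leaf $\ell$ first differs from $v$ in letter $i\le j$. Put $\xi=x_1(\ell)-x_1(v)$, so that $|\xi|\ge(\Gamma-4)\rho^i$. Expanding the squares gives
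$$
\alpha_v(Y(\ell)-Y(v))=|\xi|^2,\qquad\big|\beta_v(Y(\ell)-Y(v))-i|\xi|^2\big|\le8\rho^{2i}+8\rho^i|\xi| .
$$
For large $\Gamma$ and every $p\in P_v$, the vector $r=Y(\ell)-p$ therefore satisfies $|\beta_v(r)-i\alpha_v(r)|\le\alpha_v(r)/4$ and $\|r\|_v\le4k\alpha_v(r)$. With $\psi_v=(j-\frac12)\alpha_v-\beta_v$, we obtain
$$
\psi_v(r)\le0\quad\text{if }i=j,\qquad16k\,\psi_v(r)\ge\|r\|_v\quad\text{if }i<j.\tag{8}
$$

**Step 3. Bound residuals at the ends of nodes.** Let $R_v(p)$ be the residual when $v$ ends. Define
$$
U_j=\mathbb E\sum_{\substack{v\text{ visited}\\\text{at depth }j}}\ \sum_{p\in P_v}\|R_v(p)\|_v,\qquad\Theta_v=\big(\|\cdot\|_v+16k\psi_v\big)_+ .
$$
If $v$ is the last visited child of $u$, all later leaves have $i<j$. By (8) and Jensen's inequality, $\sum_{p\in P_v}\Theta_v(R_t(p))$ is then a submartingale until the traversal ends. Using (7), disjointness and $\Theta_v\le C|\cdot|$, we get
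$$
\mathbb E\sum_v\sum_{p\in P_v}\Theta_v(R_v(p))\le Cb\,\mathcal E .
$$
Between the end of any child $v$ and the end of its parent, (8) makes $-\sum_{p\in P_v}\psi_v(R_t(p))$ a submartingale. Hence
$$
\mathbb E\sum_v\sum_{p\in P_v}-\psi_v(R_v(p))\le CU_{j-1}.
$$
Since $\|\cdot\|_v\le\Theta_v-16k\psi_v$, we have $U_j\le Cb\,\mathcal E+CU_{j-1}$. Also $U_0\le C\mathcal E$. Thus $U_j\le Cb\,\mathcal E$ for every $j\le k$.

**Step 4. Charge every round.** For a visited child $v$ of $u$, let $S_v(p)$ be the residual accumulated during $v$. Apply (7) to the residuals at the boundaries between children. At each depth $j$, the triangle inequality gives
$$
\mathbb E\sum_v\sum_{p\in P_u}\|S_v(p)\|_u\le2(b+1)U_{j-1}\le Cb^2\mathcal E.\tag{9}
$$

Suppose $j<k$ and $p\in P_u\setminus P_v$. Choose a linear functional of dual norm one for $\|\cdot\|_v$ that attains $\|Y(v)-p\|_v$. It is at least $10k\rho^{2j}$ on $Y(\ell)-p$ for every leaf $\ell$ below $v$. Each round below $v$ that uses such a forecast therefore contributes at least $c\rho^{2j}$ to the expectation in (9).

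If $j=k$ and $p_t\in P_u$, the single outcome contributes at least $c\rho^k$ in expectation. This holds because $\|\cdot\|_u\ge c\rho^k|\cdot|$ and each vertex has probability at least $1/(2n)$.

Every round of the traversal falls into one of these cases. Summing (9) over $j$ gives $c\rho^{2k}(b/2)^k\le Cb^2\mathcal E$. Therefore
$$
\mathbb E\operatorname{Cal}(T)\ge c\,T^{1-2/(s-2)-2/k},
$$
which proves the theorem because $2/k<\gamma$. ∎
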